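# WHEN IS NOISE HARMLESS TO OPTIMAL EXPERIMENTATION?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghion, Bolton, Harris and Jullien showed that an optimally experimenting agent who observes his payoff exactly learns to maximise it, provided that it is analytic, or smooth and concave. We ask which distributions of additive noise leave these conclusions intact. For concave payoffs with Lipschitz gradients and no corner solutions, learning is adequate under every prior if and only if the noise has infinite Fisher information. We give a corresponding necessary and sufficient condition for every Hölder exponent of the gradient, and find the exact worst-case long-run loss for quadratic payoffs. For analytic payoffs, unimodal noise is harmless if and only if its distribution function is not Hölder continuous. Among continuous perturbations of the normal density, the threshold is Dini continuity.

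*Journal of Economic Literature:* D83

*Keywords:* Experimentation, Adequate learning, Fisher information.

## 1 Introduction

An agent who does not know his payoff function can find out about it by varying his action. Variation is costly, and if he discounts the future he may give it up too soon. Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ, identified two settings in which he does not. If payoffs are observed exactly, and are either analytic or smooth and concave, then learning is *adequate*: his payoff converges to the true maximum, whatever his prior. In the smooth case they also showed that this remains approximately true when there is very little noise. For which distributions of noise does it remain exactly true?

The literature suggests a discouraging answer. Examples of incomplete learning under noise go back to Rothschild (1974) and McLennan (1984); see also Easley and Kiefer (1988), Kiefer and Nyarko (1989), and Loertscher and McLennan (2012). Kaji, Kandori and Yamamoto (2026) have recently shown that, in a regression with normal errors and a normal prior, an optimising agent can fail to learn with probability one even when his payoff is a concave quadratic. One might conclude that adequate learning is peculiar to the deterministic model.

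We show that it is not. Call a noise distribution *harmless* for a class of payoff functions if learning is adequate for every prior over that class and every discount factor in $(0,1)$. Our main results are the following.

(a) Consider concave payoffs whose gradients are Hölder continuous with exponent $\gamma\in(0,1]$, and rule out corner solutions. Put $q=1+1/\gamma$. Noise fails to be harmless if and only if it has a density $p$ with
$$\|p^{1/q}(\cdot+h)-p^{1/q}\|_{q}=O(|h|^\gamma).$$
For $\gamma=1$ this says that **noise is harmless if and only if its Fisher information is infinite**.

(b) Consider concave quadratic payoffs on $\mathbb R^d$ with known curvature and interior optima. If the noise has Fisher information $I$ and the discount factor is $\delta$, then the worst-case long-run loss is exactly
$$\frac d4\sqrt{\frac{1-\delta}{\delta I}}.$$

(c) For analytic payoffs, unimodal noise is harmless if and only if its distribution function is not Hölder continuous of any order. There are also harmless densities that are positive, continuous and arbitrarily close to the normal. A perturbation of the normal log-density with modulus of continuity $\omega$ can be harmless if and only if $\int_0^1\omega(h)\,dh/h=\infty$.

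None of the conditions in (a) and (c) involves the scale of the noise. For concave payoffs with Lipschitz gradients, a uniform shock of any size is harmless, and so is the sum of two independent copies of it. The sum of three copies is not harmless, however small they are.

The reason for (a) is easiest to see when $\gamma=1$. A deviation of size $\epsilon$ from the myopic optimum costs an amount of order $\epsilon^2$. Its benefit is proportional to the variance of the resulting revision in the estimated slope, which is of order $I\epsilon^2$. When $I$ is finite, either effect can prevail. When $I$ is infinite, some small experiment always pays. Analytic payoffs are harder to learn, because the first unknown Taylor coefficient may have high order. The agent must then detect a signal of size $\epsilon^k$ with $k$ large, and the noise must be much rougher.

Several of the ideas have antecedents. The revealing power of uniform noise in two-state models is familiar; see Mirman, Samuelson and Urbano (1993) and Aghion, Espinosa and Jullien (1993). Statisticians have long known that irregular densities make a location parameter easier to estimate (Ibragimov and Has'minskii (1981)). The case $\gamma=1$ of (a) resembles the theorem of Shepp (1965), in which Fisher information governs the detection of square-summable shifts. The resemblance is natural, because the total cost of optimal experimentation is finite (Rosenberg, Solan and Vieille (2009)). Thresholds between regimes of experimentation under Brownian noise appear in Keller and Rady (1999). The closest antecedent of (b) is Jia (2026), who obtains exact no-learning thresholds in finite-horizon quadratic problems with Brownian noise. As far as we know, no earlier work characterises the noise distributions under which a discounting agent learns from every prior.

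Section 2 presents the model and reduces the question to one about beliefs at which experimentation stops. Section 3 gives the positive results. Sections 4 and 5 give the converses for analytic and smooth payoffs respectively. Section 6 computes the worst-case loss, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 The Model

A parameter $\theta\in\Theta$ is drawn once from a prior $Q$. In each period $t=1,2,\dots$ the agent chooses $x_t\in X$ and observes
$$y_t=b(x_t,\theta)+z_t .$$
The shocks $z_t$ are independent of each other and of $\theta$, and have a known distribution $R$ on $\mathbb R$. The agent maximises $E[(1-\delta)\sum_{t\ge1}\delta^{t-1}b(x_t,\theta)]$, where $0<\delta<1$. When $R$ has mean zero, $y_t$ can be read as his realised payoff, but we need no moment condition. He may randomise, which does not affect any value. We assume throughout that:

(A1) $X\subset\mathbb R^d$ is compact and convex with non-empty interior, and $\Theta$ is a complete separable metric space;

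(A2) $b$ is bounded and continuous.

We call $(X,\Theta,b)$ a *problem*. Let $v(Q)$ be its value under the prior $Q$. Put $m(Q)=\max_x\int b(x,\theta)\,dQ$ and $M(\theta)=\max_xb(x,\theta)$. Let $Q_t$ be the posterior after $t$ observations, for $t\le\infty$. We take three facts from ABHJ, using the numbering of their working paper.

(F1) There is a countable set $S$ of strategies such that, for every $Q$, $v(Q)$ is the supremum of the payoffs of the strategies in $S$ (Corollary A.1).

(F2) Under an optimal strategy, with probability one, $m(Q_t)\to m(Q_\infty)=v(Q_\infty)$ and every limit point of $(x_t)$ maximises $\int b(\cdot,\theta)\,dQ_\infty$ (Theorems 2.3 and 2.4, Corollary A.2).

(F3) If $R$ has a density, then an optimal strategy exists (Theorem 4.1, together with the continuity of translation in $L^1$).

The *long-run loss* of an optimal strategy is
$$\Lambda=E[M(\theta)]-E[m(Q_\infty)]\ge0 .$$
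Following the criterion in ABHJ, learning is *adequate* if $\Lambda=0$. We say that $R$ is *harmless* for a class of problems if $\Lambda=0$ for every problem in the class, every prior, every $\delta$ and every optimal strategy. Otherwise $R$ is *harmful*. By (F3), the qualification that an optimal strategy exists, which is needed in the deterministic model, disappears when $R$ has a density.

Fix $x^*\in X$. For a strategy $s$, let $U_s(\theta)$ be its expected payoff given $\theta$, less $b(x^*,\theta)$. For a finite measure $\mu$ on $\Theta$, put
$$G(\mu)=\sup_s\int U_s\,d\mu .$$
This is the gain available over playing $x^*$ for ever. It is non-negative and positively homogeneous. Since the $U_s$ are uniformly bounded, $G(g_n\mu)\to G(g\mu)$ whenever non-negative functions $g_n$ converge to $g$ boundedly and almost everywhere.

We call $(x^*,\mu)$ a *rest point* if $\mu$ is a probability measure and $G(\mu)=0$. A rest point is a *trap* if $b(x^*,\theta)<M(\theta)$ with positive $\mu$-probability.

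**Theorem 2.1** *$R$ is harmless for a class of problems if and only if no problem in the class has a trap, for any $\delta$.*

**Proof** If $(x^*,\mu)$ is a trap, then playing $x^*$ for ever is optimal under the prior $\mu$. By (F2) its loss is $\int(M-b(x^*,\cdot))\,d\mu>0$. Conversely, take an optimal strategy and a limit point $x_\infty$ of its actions. By (F2), $(x_\infty,Q_\infty)$ is almost surely a rest point. If there are no traps, then $m(Q_\infty)=\int M\,dQ_\infty$ almost surely, and so $\Lambda=0$. □

Two lemmas allow us to pass from one rest point to another.

**Lemma 2.1** *Let $x\in X$, let $\varphi:\mathbb R\to[0,1]$ be Borel, and put $\ell(\theta)=\int\varphi(b(x,\theta)+z)\,dR(z)$. For every finite measure $\mu$,*
$$\delta\,G(\ell\mu)\le G(\mu)+(1-\delta)\int\big(b(x^*,\theta)-b(x,\theta)\big)\,d\mu .$$

**Proof** Let the agent play $x$ once. With probability $\varphi(y_1)$ he then starts a strategy $s$, and otherwise he plays $x^*$ for ever. His gain is $(1-\delta)\int(b(x,\cdot)-b(x^*,\cdot))\,d\mu+\delta\int\ell U_s\,d\mu$, and this is at most $G(\mu)$. Take the supremum over $s$. □

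**Lemma 2.2** *Let $(x^*,\mu)$ be a rest point and let $c:\Theta\to\mathbb R$ be Borel. Then $(x^*,\mu(\cdot\,|\,c))$ is almost surely a rest point in each of the following cases:*

*(i) $G(1_J(c)\mu)=0$ for all bounded intervals $J$ whose endpoints are not atoms of $c$;*

*(ii) $G(g(c)\mu)=0$ for all bounded continuous $g\ge0$;*

*(iii) $c=b(x^*,\cdot)$.*

**Proof** In cases (i) and (ii), the finite signed measure $A\mapsto\int_{\{c\in A\}}U_s\,d\mu$ is non-positive. Hence $E[U_s\,|\,c]\le0$ almost surely, simultaneously for all $s\in S$, and (F1) applies.

In case (iii), note that $h\mapsto E\arctan(h+z)$ is continuous and strictly increasing. So $n$ plays of $x^*$ provide a consistent estimator $\hat c_n$ of $c$. Let $g$ be continuous with $0\le g\le1$. After these $n$ plays, let the agent start $s$ with probability $g(\hat c_n)$, and otherwise remain at $x^*$. This shows that $\delta^nG(\ell_n\mu)\le0$, where $\ell_n=E[g(\hat c_n)\,|\,\theta]\to g(c)$. So (ii) holds. □

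Below, $C$ denotes a finite constant that may change from line to line.

## 3 Adequate Learning Results

### 3.1 The analytic case

Call a problem *analytic* if each $b(\cdot,\theta)$ is real analytic on $X$ and $|\nabla b|$ is bounded uniformly in $(x,\theta)$. Gradients are always taken with respect to $x$. Put
$$\hat R(\xi)=\int e^{i\xi z}\,dR(z),\qquad \rho(T)=\sup_{\xi\ge T}|\hat R(\xi)| .$$

**Theorem 3.1** *$R$ is harmless for analytic problems if either:*

*(i) its distribution function is not Hölder continuous of any positive order; or*

*(ii) $\int_1^\infty\rho(T)\,dT/T=\infty$.*

**Proof** See Appendix. □

The proof shows that a rest point remains a rest point when the Taylor coefficients of the payoff at $x^*$ are revealed one at a time. Since these coefficients determine the payoff, $x^*$ must be a true optimum.

Under (i) there are arbitrarily small scales at which the noise appears to have an atom. The chance of hitting it is large relative to any fixed power of the scale, so a single experiment suffices at each step.

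Under (ii) no single experiment need convey much. A test at frequency $\xi$ requires a signal of size $1/\xi$, and changes beliefs by about $|\hat R(\xi)|$. The agent can run a long chain of such tests, starting with the cheapest and giving up at the first unfavourable result. A chain of length $n$ is completed with discounted probability about $(\delta/2)^n$, so its first test must be exponentially cheap. The total available change in beliefs is therefore about $\sum_n\rho(e^{An})$ for some constant $A$. Condition (ii) makes this sum infinite.

### 3.2 The smooth case

Call a problem *smooth* if:

(S1) each $b(\cdot,\theta)$ is continuously differentiable, and $|\nabla b|\le D$ for some constant $D$;

(S2) every stationary point of $b(\cdot,\theta)$ is a global maximum;

(S3) at each boundary point of $X$ there is a feasible direction in which every $b(\cdot,\theta)$ has a strictly positive derivative.

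Condition (S2) holds for concave payoffs. It is the property for which ABHJ invoke quasiconcavity. We assume it directly, since a quasiconcave function can have a stationary point of inflection. Condition (S3) rules out corner solutions. For concave payoffs on an interval, it says that all maximisers are interior.

For $0<\gamma\le1$, call a smooth problem *$\gamma$-smooth* if $\nabla b(\cdot,\theta)$ is Hölder continuous with exponent $\gamma$, uniformly in $\theta$. Put $q=1+1/\gamma$. Call $R$ *$\gamma$-regular* if it has a density $p$ such that
$$\|p^{1/q}(\cdot+h)-p^{1/q}\|_{L^q(\mathbb R)}\le C|h|^\gamma\quad\text{for all }h. \tag{3.1}$$
The Fisher information of $R$ is $I=\int(p')^2/p$ if $R$ has an absolutely continuous density, and $I=\infty$ otherwise. When $\gamma=1$, (3.1) says that $\sqrt p$ has a square-integrable weak derivative. Thus $R$ is $1$-regular exactly when $I<\infty$.

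**Theorem 3.2** *If $R$ is not $\gamma$-regular, then it is harmless for $\gamma$-smooth problems.*

**Proof** See Appendix. □

The difficulty is that the prior is arbitrary. Condition (3.1) compares two translates of $R$, but a diffuse prior averages over translates and may hide the fine structure of the noise. We therefore let the agent add noise of his own, at a sequence of scales. A trap yields an inequality linking the roughness of the noise at one scale to its roughness at the next. Iterating this inequality gives (3.1).

Both that proof and the next start from the following reduction. Suppose that a smooth problem has a trap $(x^*,\mu)$. By Lemma 2.2(iii) we may take $b(x^*,\cdot)$ to be $\mu$-almost surely constant, and we normalise the constant to zero. By (S3), $x^*$ is interior. By (S2) there is a unit vector $e$ such that $c(\theta)=e\cdot\nabla b(x^*,\theta)$ is not almost surely zero. Write $b_\epsilon(\theta)=b(x^*+\epsilon e,\theta)$. Using the first-order condition at $x^*$, we have
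$$\int c\,d\mu=0,\qquad V:=\int c^2\,d\mu>0,\qquad |b_\epsilon|\le D|\epsilon| . \tag{3.2}$$

For uniform or exponential noise, no Hölder condition is needed.

**Theorem 3.3** *Suppose that $R$ has a density whose left and right limits $p_-$ and $p_+$ at some point $z_0$ are finite and different. Then $R$ is harmless for all smooth problems.*

**Proof** Suppose that there is a trap, reduced as in (3.2). Apply Lemma 2.1 with $x=x^*+\epsilon e$ and with $\varphi$ the indicator of $[z_0-D\epsilon,z_0+D\epsilon]$. Call the resulting function $\ell_\epsilon$. As $\epsilon\downarrow0$, $\ell_\epsilon/\epsilon$ converges boundedly to
$$\ell=p_-(D+c)+p_+(D-c),$$
while $\int b_\epsilon\,d\mu=o(\epsilon)$. Hence $G(\ell\mu)=0$. In particular $x^*$ maximises $\int b(\cdot,\theta)\ell\,d\mu$, so that $0=\int c\ell\,d\mu=(p_--p_+)V$. This is a contradiction. □

## 4 Failure of Learning with an Analytic Payoff Function

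We now show that a very mild regularity of the noise defeats analyticity. Consider the following condition.

(D) $R$ has a density $p$, and there are constants $a,C_0>0$ and a non-decreasing function $\omega:[0,1]\to[0,\infty)$ such that $\int_0^1\omega(h)\,dh/h<\infty$ and
$$R\{z:\ p(z)>e^{\omega(h)}p(z+h)\}\le C_0h^a\qquad(0\le h\le1).$$

Roughly speaking, the log-density is Dini continuous apart from a set of polynomially small probability.

**Theorem 4.1** *Suppose that (D) holds. For every $\delta$ there is a problem with two possible payoff functions, both polynomials, and an interval of priors under which the optimal strategy has $\Lambda>0$.*

**Proof** Choose an even integer $k\ge2$ with $ka\ge2$. Choose $0<\kappa\le1/2$ with $C_0(2\kappa)^a\le(1-\delta)/4$. Let $X=[-1,1]$, $\Theta=\{0,1\}$ and
$$b(x,\theta)=\kappa(2\theta x^k-x^2).$$
The action $0$ is uninformative, and it is not optimal when $\theta=1$. Let $\pi$ be the current probability that $\theta=1$, let $l=\log(\pi/(1-\pi))$, and let $l'$ be the log-odds after playing $x$.

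The two signal distributions differ by the shift $h=2\kappa x^k\le x^2$. By (D), the likelihood ratio in favour of $\theta=1$ exceeds $e^{\omega(h)}$ with probability at most $C_0h^a$ when $\theta=1$. That event is no more likely when $\theta=0$. Hence
$$\operatorname{prob}\{l'>l+\omega(x^2)\}\le(1-\delta)x^2/4 . \tag{4.1}$$

Define
$$l_0=-\log3,\qquad l_{n+1}=l_n-\omega\big(\min\{1,\,4\delta^{n+1}/(1-\delta)\}\big).$$
The integrability of $\omega(h)/h$ implies that $l_n$ decreases to a finite limit $l_\infty$. Let $W(l)=\max\{\delta^n:l\ge l_n\}$, with $W(l)=0$ if there is no such $n$. We claim that
$$\delta W(l+\omega(x^2))\le W(l)+(1-\delta)x^2/4 . \tag{4.2}$$
Suppose that $W(l+\omega(x^2))=\delta^n$. If $\delta^{n+1}\le(1-\delta)x^2/4$, there is nothing to prove. Otherwise $\omega(x^2)\le l_n-l_{n+1}$, so $l\ge l_{n+1}$ and $W(l)\ge\delta^{n+1}$. This proves (4.2).

It follows that, for all $l$ and $x$,
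$$(1-\delta)(2\pi x^k-x^2)+\delta E[W(l')]\le W(l). \tag{4.3}$$
For $l\ge l_0$ this holds because the right-hand side is $1$. For $l<l_0$ we have $\pi<1/4$, so the first term is at most $-(1-\delta)x^2/2$. By (4.1) and (4.2), the second term is at most $W(l)+(1+\delta)(1-\delta)x^2/4$. In this case (4.3) is strict unless $x=0$.

Iterating (4.3) gives $v\le\kappa W$. So when $l<l_\infty$ the value is zero, and the only optimal strategy is to play $0$ for ever. Its loss is $\kappa\pi$. □

**Corollary 4.1** *If $R$ has a density with $\|p(\cdot+h)-p\|_1=O(|h|^{2a})$ for some $a>0$, then (D) holds, and $R$ is harmful for analytic problems.*

**Proof** Take $\omega(h)=h^a$. On the exceptional set in (D) we have $p(z)-p(z+h)\ge h^ap(z)/2$. That set therefore has probability $O(h^a)$. □

The corollary covers every density of bounded variation, including the uniform. It also settles the unimodal case. Recall that $R$ is unimodal if its distribution function is convex to the left of some point and concave to the right of it.

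**Theorem 4.2** *A unimodal $R$ is harmless for analytic problems if and only if its distribution function is not Hölder continuous of any positive order.*

**Proof** Sufficiency is Theorem 3.1(i). Suppose that the distribution function is Hölder continuous. Then $R$ has a density $p$ that is monotone on each side of a mode $z_0$. Each non-empty set $\{p>u\}$ is an interval, of length $\lambda_u$ say, whose closure contains $z_0$. Hence, for $h>0$,
$$\|p(\cdot+h)-p\|_1=2\int_0^\infty\min\{h,\lambda_u\}\,du\le2R([z_0-h,z_0+h]).$$
Corollary 4.1 now applies. □

For example, the density proportional to $1/(|z|\log^2|z|)$ on $|z|<e^{-2}$ is harmless. Every gamma density is harmful, even when it is unbounded.

Without unimodality, a harmless density can be bounded and continuous. The next result shows that the integral conditions in Theorems 3.1(ii) and 4.1 match. Let $p_0$ be the standard normal density.

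**Theorem 4.3** *Let $\omega$ be continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. Consider the densities $p_0e^g$, where $g$ is bounded and $|g(z)-g(z')|\le C\omega(|z-z'|)$ for some $C$. One of these densities is harmless for analytic problems if and only if $\int_0^1\omega(h)\,dh/h=\infty$. In that case $\sup|g|$ can be taken arbitrarily small.*

**Proof** See Appendix. □

ABHJ ask which learning outcome is generic as the prior varies. If the noise varies instead, the answer is simple.

**Theorem 4.4** *Give the set of probability densities on $\mathbb R$ the $L^1$ metric. For a residual set of noise densities the following holds. In every problem that is analytic, or $\gamma$-smooth for some $\gamma$, and for every prior and discount factor, an optimal strategy exists and learning is adequate.*

**Proof** Let $O_n$ be the set of densities with $|\hat p(\xi)|\log\xi>n$ for some $\xi>1$. This set is open. To see that it is dense, fix $p$ and $0<\eta<1$. Choose $\xi$ so large that $|\hat p(\xi)|<\eta/4$ and $\eta\log\xi>4n$. Choose a density $f$ so concentrated that $|\hat f(\xi)|>1/2$. Then $(1-\eta)p+\eta f\in O_n$.

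Since $\int_1^\xi\rho(T)\,dT/T\ge|\hat p(\xi)|\log\xi$, every $p\in\bigcap_nO_n$ satisfies Theorem 3.1(ii). Such a $p$ cannot be $\gamma$-regular. For (3.1) and Hölder's inequality would give $\|p(\cdot+h)-p\|_1=O(|h|^\gamma)$, and Corollary 4.1 would then make $p$ harmful for analytic problems. Theorem 3.2 and (F3) complete the proof. □

This is a topological statement. As Corollary 4.1 shows, the densities in everyday use lie in the exceptional set.

## 5 Failure of Learning with a Smooth Payoff Function

The converse of Theorem 3.2 uses two payoff functions that cross, as in McLennan (1984).

**Theorem 5.1** *Suppose that $R$ is $\gamma$-regular, and fix $\delta$. Let $X=[-1,1]$, let $\theta=\pm1$ with equal probability, and let*
$$b(x,\theta)=\sigma\theta x-|x|^{1+\gamma}.$$
*For all sufficiently small $\sigma>0$, the only optimal strategy is to play $0$ for ever, although $0$ is optimal for neither value of $\theta$.*

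**Proof** Fix a strategy and put $u_t=E[\theta\,|\,\text{history up to }t]$, so that $u_0=0$. Suppose that the belief before period $t$ gives probability $\pi$ to $\theta=1$. Let $f_\pm$ be the two signal densities at $x_t$, and put $f=\pi f_++(1-\pi)f_-$. Bayes' rule gives
$$u_t-u_{t-1}=2\pi(1-\pi)(f_+-f_-)/f .$$
Now $f\ge\pi(1-\pi)\max f_\pm$, and $|f_+-f_-|\le q(\max f_\pm)^{1-1/q}\,|f_+^{1/q}-f_-^{1/q}|$. So, conditional on the past and on $x_t$,
$$E|u_t-u_{t-1}|^q\le(2q)^q\int|f_+^{1/q}-f_-^{1/q}|^q\le C|\sigma x_t|^{1+\gamma},$$
where we have used (3.1) and $\gamma q=1+\gamma$. Put
$$A=\sum_{t\ge1}\delta^{t-1}E|x_t|^{1+\gamma},\qquad N=\Big(\sum_{t\ge1}\delta^tE|u_t|^q\Big)^{1/q}.$$
Minkowski's inequality gives $N\le\delta^{1/q}N+(C\sigma^{1+\gamma}A)^{1/q}$. Hence $N\le C\sigma^\gamma A^{1/q}$, with $C$ independent of $\sigma$ and of the strategy. The exponents $q$ and $1+\gamma$ are conjugate. So the payoff, divided by $1-\delta$, is
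$$\sigma\sum_{t\ge1}\delta^tE[u_tx_{t+1}]-A\ \le\ \sigma NA^{1/(1+\gamma)}-A\ \le\ (C\sigma^{1+\gamma}-1)A .$$
For small $\sigma$ this is negative unless $A=0$. □

The problem in Theorem 5.1 is $\gamma$-smooth and strictly concave. Together with Theorem 3.2, it yields a complete characterisation.

**Corollary 5.1** *$R$ is harmless for $\gamma$-smooth problems if and only if it is not $\gamma$-regular. In particular, $R$ is harmless for $1$-smooth problems if and only if $I=\infty$. Both statements remain true if $\delta$ is held fixed, or if only concave payoffs are allowed.* □

To illustrate, take a gamma density with shape parameter $\alpha$. The $q$-th power of the norm in (3.1) has order $|h|^\alpha$, $|h|^q\log(1/|h|)$ or $|h|^q$, according as $\alpha<q$, $\alpha=q$ or $\alpha>q$. This noise is therefore harmless for $\gamma$-smooth problems exactly when $\alpha<1+\gamma$ or $(\alpha,\gamma)=(2,1)$. The triangular density behaves like $\alpha=2$: it is harmless for $\gamma=1$ and harmful for every $\gamma<1$. The normal, logistic and Laplace densities are harmful for every $\gamma$.

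Condition (S3) cannot be dropped. Let the noise be uniform on $[-1,1]$. Let $X=[0,1]$ and $b=\kappa\theta x$, where $\theta=1$ with probability $1/4$ and $\theta=-1$ otherwise. Playing $x$ costs $(1-\delta)\kappa x/2$. It reveals $\theta$ with probability $\kappa x$, and otherwise leaves beliefs unchanged. Revelation is worth at most $\kappa$, so the corner $x=0$ is a trap when $0<\kappa\le(1-\delta)/2$.

## 6 The Size of the Long-Run Loss

When $I$ is finite, it also limits how much the agent can fail to learn. Put $\beta=\delta/(1-\delta)$, and read $1/\infty$ as $0$.

**Theorem 6.1** *Suppose that each $b(\cdot,\theta)$ is twice continuously differentiable, with first and second derivatives bounded uniformly in $\theta$. At every rest point $(x^*,\mu)$ with $x^*$ interior,*
$$\int\nabla b\,\nabla b^{\mathsf T}\,d\mu\ \le\ \frac{1}{2\sqrt{\beta I}}\int(-\nabla^2b)\,d\mu$$
*in the positive semidefinite order, the derivatives being evaluated at $x^*$.*

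Concavity is not required. To obtain the best constant we use a deviation that lasts many periods, in which each observation rescales the next experiment.

**Proof** Both sides are linear in $\mu$. So by Lemma 2.2(iii) we may assume that $b(x^*,\cdot)=0$ almost surely. Fix a unit vector $e$, and put
$$c=e\cdot\nabla b(x^*,\cdot),\qquad V=\int c^2\,d\mu,\qquad \kappa=-\int e^{\mathsf T}\nabla^2b(x^*,\cdot)\,e\,d\mu .$$
The first-order condition gives $\int c\,d\mu=0$.

For any $R$, $I$ is the supremum of $(E\psi'(z))^2/E\psi(z)^2$ over continuously differentiable $\psi$ with compact support and $E\psi^2>0$ (Huber (1981), Section 4.4). Fix $0<I'<I$. After rescaling and centring, we obtain a bounded $\psi$, with bounded continuous derivative, such that
$$E\psi(z)=0,\qquad E\psi'(z)=1,\qquad E\psi(z)^2<1/I'.$$
Put $a=\sqrt{I'/\beta}$ and $r=1+a^2E\psi^2$. Then $r<1+1/\beta=1/\delta$.

Fix $n$. Let the agent play $x_t=x^*+\epsilon w_te$ for $t\le n$, and $x^*$ afterwards, where
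$$w_1=1,\qquad w_{t+1}=w_t\,(1+a\psi(y_t)).$$
The $w_t$ with $t\le n$ are bounded, so this is feasible for small $\epsilon$. As $\epsilon\to0$, $w_t$ converges to $\prod_{i<t}(1+a\psi(z_i))$. This limit is independent of $\theta$ and has second moment $r^{t-1}$.

The function $\Psi(h)=E\psi(z+h)$ is Lipschitz, with $\Psi(0)=0$ and $\Psi'(0)=1$. By bounded convergence,
$$E[cw_{t+1}]-E[cw_t]=aE[c\,w_t\Psi(b(x_t,\theta))]=a\epsilon Vr^{t-1}+o(\epsilon).$$
Since $E[cw_1]=0$, a second-order expansion gives
$$E[b(x_t,\theta)]=\epsilon^2\Big(aV\sum_{i=1}^{t-1}r^{i-1}-\frac\kappa2r^{t-1}\Big)+o(\epsilon^2).$$
The discounted sum of these terms over $t\le n$ is non-positive. Divide by $\epsilon^2$, let $\epsilon\to0$, and then let $n\to\infty$. The result is
$$\frac{a\beta V-\kappa/2}{1-\delta r}\le0 .$$
That is, $V\le\kappa/(2\sqrt{\beta I'})$. Finally let $I'\uparrow I$. □

Call a problem *quadratic* if
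$$b(x,\theta)=a_0(\theta)+a_1(\theta)\cdot x-\tfrac12x^{\mathsf T}Kx,$$
where $K$ is a known positive definite matrix and the maximiser $K^{-1}a_1(\theta)$ is always interior to $X$.

**Theorem 6.2** *Fix $R$, $\delta$ and $d$. The supremum of $\Lambda$ over all quadratic problems, priors and optimal strategies is*
$$\frac{d}{4\sqrt{\beta I}}=\frac d4\sqrt{\frac{1-\delta}{\delta I}}.$$

**Proof** At a rest point, $x^*$ is the average of the true maximisers, and is therefore interior. Moreover $M(\theta)-b(x^*,\theta)=\frac12\nabla b^{\mathsf T}K^{-1}\nabla b$. By Theorem 6.1, the expectation of this is at most $\operatorname{tr}(K^{-1}K)/(4\sqrt{\beta I})$. With (F2), this proves the upper bound.

For the lower bound we may assume that $I<\infty$. Put $V=1/(2\sqrt{\beta I})$ and fix $L>0$. Let $X=[-2L,2L]^d$ and $b(x,\theta)=\theta\cdot x-|x|^2/2$. Let the coordinates of $\theta$ be independent $N(0,V)$ variables conditioned to lie in $[-L,L]$, and let $g$ be their common density. We show that playing $0$ for ever is optimal. The argument uses the integration by parts behind the van Trees inequality (see Gill and Levit (1995)).

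Put $\tau(u)=V(1-g(L)/g(u))$. Then $0\le\tau\le V$, $\tau(\pm L)=0$ and $(\tau g)'(u)=-ug(u)$. Fix a pure strategy. The likelihood $\prod_{i\le t}p(y_i-b(x_i,\theta))$ is absolutely continuous in $\theta_j$. Its derivative is the likelihood multiplied by
$$S_{tj}=-\sum_{i\le t}x_{ij}\,(p'/p)(z_i),$$
where $0/0=0$. Write $u_t=E[\theta\,|\,y_1,\dots,y_t]$. Integrating by parts in $\theta_j$ gives
$$u_{tj}=E[\tau(\theta_j)S_{tj}\,|\,y_1,\dots,y_t].$$
The variable $(p'/p)(z_i)$ has mean $0$ and variance $I$, and is independent of $\theta$ and of earlier shocks. Hence
$$E|u_t|^2\le V^2I\sum_{i\le t}E|x_i|^2 .$$
Put $A=\sum_{t\ge1}\delta^{t-1}E|x_t|^2$. Summing over $t$ gives $\sum_{t\ge1}\delta^tE|u_t|^2\le\beta V^2IA=A/4$. By the Cauchy–Schwarz inequality, the payoff divided by $1-\delta$ is
$$\sum_{t\ge1}\delta^tE[u_t\cdot x_{t+1}]-A/2\ \le\ (A/4)^{1/2}A^{1/2}-A/2=0 .$$
So playing $0$ for ever is optimal. Its loss is $E|\theta|^2/2$, which tends to $dV/2=d/(4\sqrt{\beta I})$ as $L\to\infty$. □

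The bound does not depend on the curvature $K$, and it depends on the noise only through $I$. The normal distribution minimises Fisher information for a given variance. For quadratic payoffs it is therefore the most damaging noise of that variance.

## 7 Conclusion

The adequate learning theorems of the deterministic model survive noise of any size, provided that its distribution is rough enough. The roughness required depends on what local experiments must accomplish. With a concave payoff they need only find a slope, and Corollary 5.1 gives the exact condition for each Hölder class. With an analytic payoff they must find derivatives of every order, and very little regularity in the noise is enough to stop them.

Two limits to these results should be stated. First, for analytic payoffs we have exact answers for unimodal noise and in terms of moduli of continuity, but no single criterion covering every distribution. Secondly, harmfulness means that learning fails for some prior. Our results do not describe the full set of priors for which it fails.

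## Appendix

### Proof of Theorem 3.1

Let $(x^*,\mu)$ be a rest point, and fix $x\in X$. Let $c_k(\theta)$ be the $k$-th Taylor coefficient at $0$ of $\epsilon\mapsto b(x^*+\epsilon(x-x^*),\theta)$. Each $c_k$ is Borel, being a limit of difference quotients.

*Claim.* If $k\ge1$ and $c_0,\dots,c_{k-1}$ are $\mu$-almost surely constant, then $(x^*,\mu(\cdot\,|\,c_k))$ is almost surely a rest point.

Suppose that the claim holds for all rest points. By Lemma 2.2(iii) and induction, $(x^*,\mu(\cdot\,|\,c_0,\dots,c_k))$ is almost surely a rest point for every $k$. In particular,
$$E[\,b(x,\theta)-b(x^*,\theta)\,|\,c_0,\dots,c_k]\le0 .$$
By analytic continuation along the segment, $b(x,\cdot)-b(x^*,\cdot)$ is constant under almost every conditional distribution $\mu(\cdot\,|\,c_0,c_1,\dots)$. Martingale convergence therefore gives $b(x,\theta)\le b(x^*,\theta)$ almost surely. Letting $x$ range over a countable dense set shows that $(x^*,\mu)$ is not a trap, and Theorem 2.1 applies.

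It remains to prove the claim. Write $c=c_k$ and
$$c^\epsilon=\epsilon^{-k}\Big(b(x^*+\epsilon(x-x^*),\cdot)-\sum_{j<k}c_j\epsilon^j\Big).$$
Then $c^\epsilon\to c$ pointwise as $\epsilon\downarrow0$. The polynomial $\sum_{j<k}c_j\epsilon^j$ is known, so it can be subtracted from the signal. For any finite $\nu\ll\mu$, any $0<\epsilon\le1$ and any Borel $\varphi:\mathbb R\to[0,1]$, Lemma 2.1 gives
$$\delta\,G(\ell\nu)\le G(\nu)+C\epsilon\,\nu(\Theta),\qquad \ell=\int\varphi(\epsilon^kc^\epsilon+z)\,dR(z). \tag{A.1}$$
Here $C$ depends only on the bound for $|\nabla b|$ and the diameter of $X$.

*Case (i).* Put $\lambda(h)=\sup_zR([z,z+h])$. For each $n\ge1$, put $K=2n^2+1$ and choose $0<a\le1/(2k)$ with $K^a\le1+1/n$.

The function $f(h)=\lambda(h)/h^a$ is unbounded near $0$, and satisfies $f(h)\le h^{-a}$. Take $h'$ with $f(h')$ large, and let $h$ maximise $f$ over $\{K^jh':j\ge0\}$. Then $f(Kh)\le f(h)$. Also $f(h)$ is large, which forces $h$ to be small. So we can choose $h=h_n<1$ such that
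$$\lambda(Kh)\le(1+1/n)\lambda(h),\qquad n(nh)^{1/k}\le h^{1/(2k)}\le\lambda(h).$$
Choose $\bar z_n$ such that the short interval $[\bar z_n,\bar z_n+h]$ has probability at least $(1-1/n)\lambda(h)$. The long interval $[\bar z_n-n^2h,\ \bar z_n+(n^2+1)h]$ has probability at most $(1+1/n)\lambda(h)$.

Let $J$ be a bounded interval whose endpoints are not atoms of $c$. Apply (A.1) with $\nu=\mu$, with $\epsilon=(nh)^{1/k}$, and with $\varphi$ the indicator of $\bar z_n+nhJ$. Then
$$\ell=R\big(\bar z_n+nh(J-c^\epsilon)\big).$$
For large $n$ this is at most $2\lambda(h)$, uniformly in $\theta$. For each fixed $\theta$, the set $\bar z_n+nh(J-c^\epsilon)$ eventually lies in the long interval. It eventually contains the short interval if $c$ is interior to $J$, and eventually misses the short interval if $c$ is outside the closure of $J$. Thus $\ell/\lambda(h)\to1_J(c)$ boundedly and almost surely. Since $\epsilon/\lambda(h)\le1/n$, dividing (A.1) by $\lambda(h)$ and letting $n\to\infty$ gives $G(1_J(c)\mu)=0$. Lemma 2.2(i) proves the claim.

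*Case (ii).* Fix $\tau>0$, $\alpha\in\mathbb R$ and $u>0$. Choose $A$ with $e^{A/k}>2/\delta$. Since $\rho$ is non-increasing, the hypothesis gives $\sum_n\rho(e^{An})=\infty$. So there are frequencies $\xi_n\ge e^{An}$ with $\hat R(\xi_n)\ne0$ and $\sum_n|\hat R(\xi_n)|=\infty$. Put $\epsilon_n=(\tau/\xi_n)^{1/k}$.

For each large $N$, choose $N'\ge N$ and numbers $r_N,\dots,r_{N'}$ such that
$$0\le r_n\le\min\{|\hat R(\xi_n)|,\,1/N\},\qquad \sum_{n=N}^{N'}r_n=u .$$
The function
$$\varphi_n(y)=\tfrac12+\tfrac12\operatorname{Re}\big[r_ne^{i(\xi_ny+\alpha)}/\hat R(\xi_n)\big]$$
takes values in $[0,1]$. Used in (A.1) with $\epsilon=\epsilon_n$, it gives $\ell=\frac12(1+r_n\cos(\tau c^{\epsilon_n}+\alpha))$. Define
$$\nu_{N'+1}=\mu,\qquad \nu_n=\big(1+r_n\cos(\tau c^{\epsilon_n}+\alpha)\big)\,\nu_{n+1}\quad(N\le n\le N').$$
All these measures have density at most $e^u$ with respect to $\mu$. By (A.1),
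$$G(\nu_n)\le(2/\delta)\big(G(\nu_{n+1})+Ce^u\epsilon_n\big).$$
Since $G(\mu)=0$, the choice of $A$ gives
$$G(\nu_N)\le Ce^u\tau^{1/k}\sum_{n\ge N}(2/\delta)^{n-N+1}e^{-An/k}\longrightarrow0\quad\text{as }N\to\infty .$$
Now $\sum r_n^2\le u/N$, and $\sup_{n\ge N}|c^{\epsilon_n}-c|\to0$ pointwise. So the density of $\nu_N$ converges boundedly to $\exp(u\cos(\tau c+\alpha))$. Therefore
$$G\big(\exp(u\cos(\tau c+\alpha))\,\mu\big)=0 .$$

After normalisation, this measure again gives a rest point, and it has the same null sets as $\mu$. We may therefore repeat the argument finitely many times. It follows that $G(e^{f(c)}\mu)=0$ for every real trigonometric polynomial $f$, with arbitrary frequencies. Every bounded continuous function is a bounded pointwise limit of such polynomials. Applying this to $\log(g+\eta)$ and letting $\eta\downarrow0$ gives $G(g(c)\mu)=0$ for every bounded continuous $g\ge0$. Lemma 2.2(ii) proves the claim. □

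### Proof of Theorem 3.2

Suppose that a $\gamma$-smooth problem has a trap, reduced as in (3.2). We show that $R$ is $\gamma$-regular. There is a constant $H$ such that $|b_\epsilon-\epsilon c|\le H|\epsilon|^{1+\gamma}$. Constants may depend on the problem, the trap and $\delta$, but not on $\epsilon$ or $n$.

*Step 1: small experiments cannot be very informative.* Let $\zeta$ be any random variable independent of $\theta$ and of the shocks. Let $\epsilon>0$ be small, and put $u=E[c\,|\,b_\epsilon+z_1+\zeta]$. The agent can play $x^*+\epsilon e$ once, generate $\zeta$ himself, and then play
$$x^*+\eta\,\operatorname{sign}(u)\,|u|^{1/\gamma}e$$
for ever. Since $|u|\le D$, we can fix $\eta>0$ so that this is feasible and $H\eta^\gamma\le1/2$. His expected payoff is at least $-H\epsilon^{1+\gamma}$ in the first period. In each later period it is at least $(\eta-H\eta^{1+\gamma})E|u|^q\ge\frac\eta2E|u|^q$. His total gain cannot be positive, so
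$$E|u|^q\le C\epsilon^{1+\gamma}=C\epsilon^{\gamma q}, \tag{A.2}$$
with $C$ independent of $\zeta$.

*Step 2: a recursion across scales.* Let $\zeta_1,\zeta_2,\dots$ be independent with density $\frac12\exp(-|t|)$. Let $P_n$ be the density of $z+\sum_{j\ge n}2^{-j}\zeta_j$. Its Fourier transform decays faster than any power, so $P_n$ has bounded derivatives of all orders. Moreover
$$P_n=K_n*P_{n+1}>0,\qquad K_n(t)=2^{n-1}\exp(-2^n|t|).$$
Define
$$\|f\|_{(n)}=\Big(\int|f|^qP_n^{1-q}\Big)^{1/q},\qquad J_n=\|P_n'\|_{(n)},\qquad F_n=K_n*|P_{n+1}'| .$$
We have $|K_n'|=2^nK_n$ almost everywhere. By Hölder's inequality, $F_n^q\le P_n^{q-1}\,K_n*(|P_{n+1}'|^qP_{n+1}^{1-q})$. It follows that
$$J_n\le2^n,\qquad |P_n''|\le2^nF_n,\qquad \|F_n\|_{(n)}\le J_{n+1}. \tag{A.3}$$
Also, $K_n(y+t)\le3K_n(y)$ whenever $|t|\le2^{-n}$. Both $P_n$ and $F_n$ inherit this property.

Take $\epsilon=\tau2^{-n}$ with $0<\tau\le1/D$, so that $|b_\epsilon|\le2^{-n}$. In Step 1 take $\zeta=\sum_{j\ge n}2^{-j}\zeta_j$. The signal $b_\epsilon+z_1+\zeta$ has density
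$$\bar P(y)=\int P_n(y-b_\epsilon)\,d\mu\le3P_n(y),$$
and $u=N/\bar P$, where $N(y)=\int cP_n(y-b_\epsilon)\,d\mu$. Hence $E|u|^q=\int|N|^q\bar P^{1-q}\ge3^{1-q}\|N\|_{(n)}^q$. By (A.2), $\|N\|_{(n)}\le C\epsilon^\gamma$.

On the other hand, Taylor's theorem, $\int c\,d\mu=0$ and (A.3) give
$$\Big|N(y)+P_n'(y)\int cb_\epsilon\,d\mu\Big|\le C\epsilon^22^nF_n(y).$$
For large $n$ we have $\int cb_\epsilon\,d\mu\ge\epsilon V/2$. Taking norms, we obtain
$$\epsilon J_n\le C_1\epsilon^\gamma+C_1\epsilon^22^nJ_{n+1},$$
where $C_1$ does not depend on $\tau$. Put $j_n=2^{-n}J_n$. The last inequality becomes
$$j_n\le C_1\tau^{\gamma-1}2^{-n\gamma}+2C_1\tau\,j_{n+1}.$$
Fix $\tau$ so small that $2C_1\tau\le1/2$. By (A.3), $j_n\le1$ for all $n$, so we may iterate indefinitely. This gives $j_n\le C2^{-n\gamma}$. That is,
$$J_n\le C2^{n(1-\gamma)}. \tag{A.4}$$

*Step 3: recovering the density.* This step follows the classical proof of inverse theorems in approximation theory. Put $w_n=P_n^{1/q}$, so that $\|w_n'\|_q=J_n/q$. The number $w_n(y)$ is the norm of $t\mapsto w_{n+1}(y-t)$ in $L^q(K_n(t)\,dt)$. The triangle inequality in that space gives
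$$|w_n(y)-w_{n+1}(y)|^q\le\int K_n(t)\,|w_{n+1}(y-t)-w_{n+1}(y)|^q\,dt .$$
Integrating over $y$ and using (A.4),
$$\|w_n-w_{n+1}\|_q\le C2^{-n}\|w_{n+1}'\|_q\le C2^{-n\gamma}.$$
So $w_n$ converges in $L^q$ to some $w$, with $\|w_n-w\|_q\le C2^{-n\gamma}$. Then $P_n\to w^q$ in $L^1$. The corresponding distributions converge weakly to $R$, so $R$ has density $p=w^q$. Finally,
$$\|w(\cdot+h)-w\|_q\le2\|w-w_n\|_q+|h|\,\|w_n'\|_q\le C\big(2^{-n\gamma}+|h|2^{n(1-\gamma)}\big).$$
For small $h\neq0$, choosing $2^{-n}$ between $|h|$ and $2|h|$ gives (3.1). For the remaining $h$, (3.1) holds because its left-hand side is at most $2$. □

### Proof of Theorem 4.3

Suppose first that the integral converges. By the proof of Corollary 4.1, $p_0$ satisfies (D) with the function $\sqrt h$. Since $g$ is bounded, $p_0e^g$ satisfies (D) with the function $\sqrt h+C\omega(h)$. By Theorem 4.1 it is harmful.

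Suppose now that the integral diverges. We use a lacunary cosine series. Normalise $\omega(1)=1$, and define $h_j$ by $\omega(h_j)=2^{-j}$ for $j\ge0$. Concavity gives $h_j\le h_{j-1}/2$. Divergence of the integral gives
$$\sum_{j\ge1}2^{-j}\log(h_{j-1}/h_j)=\infty . \tag{A.5}$$
Let $\mathcal J=\{j\ge1:h_j\le h_{j-1}/4\}$. The terms with $j\notin\mathcal J$ have a finite sum, so (A.5) also holds with the sum restricted to $\mathcal J$. Put
$$f(z)=\sum_{j\in\mathcal J}2^{-j}\cos(z/h_j),$$
so that $|f|\le1$. The numbers $2^{-j}/h_j$ are non-decreasing, and at least double at each $j\in\mathcal J$. Hence, for $h_{n+1}<h\le h_n$,
$$|f(z+h)-f(z)|\le h\sum_{j\in\mathcal J,\ j\le n}\frac{2^{-j}}{h_j}+2\sum_{j>n}2^{-j}\le4\cdot2^{-n}\le8\omega(h).$$
The bound $8\omega(h)$ is immediate for $h>1$.

Let $0<\eta\le1/2$, and let $p$ be the density proportional to $p_0(1+\eta f)$. Then $p=p_0e^g$ with $g$ of the required form, and $\sup|g|\to0$ as $\eta\to0$. The Fourier transform of $p_0$ is positive, and the normalising constant is at most $3/2$. So $\hat p(1/h_j)\ge\eta2^{-j}/3$ for each $j\in\mathcal J$. It follows that $\rho(T)\ge\eta2^{-j}/3$ on $[1/h_{j-1},1/h_j]$ for these $j$. By (A.5), $\int_1^\infty\rho(T)\,dT/T=\infty$, and Theorem 3.1(ii) shows that $p$ is harmless. □
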